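# Consistent but Wrong: Consistency Determines a Diffusion Model's Output Only up to Convex Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Daras, Dagan, Dimakis and Daskalakis proved that a consistent and conservative denoiser that is correct on one open set, at one noise level, is correct everywhere. Their training objective does not enforce conservativeness, and they leave approximate learning open. We determine what consistency guarantees in that situation.

We work in dimension $d\ge2$, with a target $p^*$ that is a boundedly supported distribution convolved with a Gaussian, and with the continuous-time stochastic sampler run to zero noise. Let $q$ be any distribution with finite mean that dominates some Gaussian smoothing of $p^*$ in convex order. We construct an exactly consistent denoiser that is within $\varepsilon$ of the optimal denoiser at every input and every noise level, and whose sampler outputs exactly $q$. In particular, such a model can return one prescribed point with probability $1-\varepsilon$.

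Convex order is the only obstruction. Among consistent denoisers that are uniformly Lipschitz away from zero noise, the Wasserstein-1 limits of the output as the error vanishes are precisely the distributions that dominate $p^*$. A bound $\kappa$ on the integrated squared curl adds exactly one constraint: the second moment grows by at most $\kappa$.

## 1 Introduction

A diffusion model learns a denoiser $h(x,t)$ that approximates $h^*(x,t)=\mathbb E[x_0\mid x_t=x]$, and uses it as the drift of a sampler. Daras et al. (2023) call $h$ *consistent* if $h(x,t)$ is the mean output of its own sampler started at $(x,t)$. This property can be trained without data.

Their Theorem 3.2 explains why one would want to train it. Suppose that $h$ is consistent, that its score is a gradient field (*conservative*), and that $h=h^*$ on an open set at one time. Then $h=h^*$ everywhere, so the model samples the target.

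**The Gap Between the Theorem and the Objective.** Their objective adds a consistency penalty to the denoising loss. It does not make the score conservative, and it cannot make the error exactly zero. The authors list both points as limitations. Taken together, the two points raise a question.

**Question 1.** *Which distributions can be generated by a denoiser that is exactly consistent and arbitrarily close to optimal?*

One might expect very few. Consistency forces the score to solve a parabolic system, whose solutions are analytic in space. A consistent denoiser therefore cannot be modified in one region while staying fixed elsewhere.

**Our Approach.** We perturb the initial value of that system by rapid oscillations. They die out quickly as the noise level increases, but the sampler meets them at the end of its run. Gradient oscillations gather a chosen part of the samples into thin slabs. Shear oscillations then give those samples a small centered kick. Infinitely many such steps, at separated noise levels, carry the samples to a prescribed law.

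Write $p\le_{cx}q$ if $\int\varphi\,dp\le\int\varphi\,dq$ for all convex $\varphi$.

**Theorem 1.1 (informal).** *Let $d\ge2$, and let $p^*$ be a boundedly supported distribution convolved with a Gaussian. If $q$ has finite mean and $p^**N(0,\eta I)\le_{cx}q$ for some $\eta>0$, then $q$ is the exact output of consistent denoisers arbitrarily close to $h^*$ in the supremum norm. Conversely, suppose consistent denoisers are uniformly Lipschitz away from $t=0$ and converge to $h^*$ on an open set at one time. Then every Wasserstein-1 limit of their outputs dominates $p^*$.*

The first part gives models with zero consistency loss and excess denoising loss at most $\varepsilon^2$ at every noise level. They are within $\varepsilon^2$ of the global minimum of the objective displayed by Daras et al. (2023), however heavily the consistency penalty is weighted.

**Summary of Contributions.** In the setting of Theorem 1.1:

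1. We realize every such $q$ exactly, for every such target (Theorem 3.1). This is the main result.
2. We deduce that a consistent, uniformly accurate denoiser can sample from any distribution with finite mean, outside an event of probability $\varepsilon$ (Corollary 3.2).
3. We characterize all limiting outputs under each bound $\kappa$ on the integrated squared curl (Theorem 3.3). The worst-case Wasserstein-2 error of these limits is exactly $\sqrt\kappa$ (Corollary 3.4).

## 2 Background

**Targets, denoisers and samplers.** After rescaling and changing time, the noise variance at time $t\in[0,1]$ is $t$. Throughout, the target is
$$p^*=\pi*N(0,\tau I),\qquad \tau>0,\quad \operatorname{supp}\pi\subseteq B(0,R).$$
We write $p_t^*=p^**N(0,tI)$, and $h^*$ for the optimal denoiser. The Jacobian of a field $h$ in the space variable is $J_h$. Matrices carry the Frobenius norm, and $\|\cdot\|$ is the supremum over space.

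A *denoiser* is a $C^{2,1}$ map $h:\mathbb R^d\times(0,1]\to\mathbb R^d$ such that
$$\sup_{t\ge\delta}\big(|h(0,t)|+\|J_h(\cdot,t)\|\big)<\infty\quad\text{for every }\delta>0. \tag{1}$$
A sequence of denoisers is *regular* if, for each $\delta$, this bound is uniform along the sequence.

The score of $h$ is $s=(h-x)/t$. Its sampler runs
$$dx_t=-s(x_t,t)\,dt+d\bar B_t$$
backward in time and returns $x_0=\lim_{t\downarrow0}x_t$. Unless stated otherwise, it starts from the ideal law $x_1\sim p_1^*$. We denote the resulting law of $x_0$ by $\operatorname{out}(h)$.

**Convex order.** For laws with finite mean, $p\le_{cx}q$ holds if and only if there are $X\sim p$ and $Y\sim q$ with $\mathbb E[Y\mid X]=X$ (Strassen, 1965). It suffices to test the order on Lipschitz convex functions. We write $M_2(q)=\int|x|^2dq$.

## 3 Theory

**Property 1 (Consistency; Daras et al., 2023).** From every starting point $(x,t)$, the limit $x_0$ exists almost surely, is integrable, and has mean $h(x,t)$.

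For a consistent denoiser, $h(x_t,t)$ is a martingale along the sampler, and the score solves the vector Burgers equation
$$\partial_ts=J_s\,s+\tfrac12\Delta s \tag{2}$$
(Daras et al., 2023, Lemma 3.1 and the proof of Theorem 3.2). Neither fact uses conservativeness.

**Theorem 3.1.** *Let $d\ge2$. Let $q$ have finite mean and satisfy $p^**N(0,\eta I)\le_{cx}q$ for some $\eta>0$. For every $\varepsilon\in(0,1)$ there is a consistent denoiser $h$ with*
$$\sup_{x\in\mathbb R^d,\ t\in(0,1]}|h(x,t)-h^*(x,t)|\le\varepsilon\qquad\text{and}\qquad \operatorname{out}(h)=q.$$
*It is smooth for $t>0$, extends continuously by $h(x,0)=x$, and satisfies $|J_h-J_{h^*}|\le\varepsilon$ for $t\ge\varepsilon$.*

No smoothness of $q$ is needed. Since rare large displacements can balance any mean, the theorem has the following consequence.

**Corollary 3.2.** *Let $d\ge2$, let $q_0$ be any distribution with finite mean, and let $\varepsilon\in(0,1)$. Some consistent denoiser satisfies $\sup|h-h^*|\le\varepsilon$ and $\operatorname{out}(h)\ge(1-\varepsilon)q_0$.*

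*Proof.* Take independent $X\sim p^**N(0,I)$ and $Z\sim q_0$. Using an independent coin, let $Y=Z$ with probability $1-\varepsilon$, and let $Y=(X-(1-\varepsilon)Z)/\varepsilon$ otherwise. Then $\mathbb E[Y\mid X]=X$, so Theorem 3.1 applies to the law of $Y$. ∎

To interpolate between this behavior and the conservative case, define the *curl energy* along the sampler:
$$\mathcal C(h)=\tfrac12\,\mathbb E\int_0^1|J_h-J_h^\top|^2(x_t,t)\,dt.$$
It vanishes when the score is conservative.

**Theorem 3.3.** *Let $d\ge2$. Fix $t_0\in(0,1)$, a nonempty open set $U\subseteq\mathbb R^d$, and $\kappa\in[0,\infty]$. For a distribution $q$ with finite mean, the following are equivalent.*

1. *Some regular sequence of consistent denoisers satisfies $h_n(\cdot,t_0)\to h^*(\cdot,t_0)$ pointwise on $U$, $\limsup\mathcal C(h_n)\le\kappa$, and $W_1(\operatorname{out}(h_n),q)\to0$.*
2. *$p^*\le_{cx}q$ and $M_2(q)\le M_2(p^*)+\kappa$.*

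*When they hold, the sequence can be chosen with $\sup_{x,t}|h_n-h^*|\to0$.*

For $\kappa=0$ the only limit is $p^*$. For every $\kappa$, accuracy at all inputs and times excludes no more limits than accuracy on $U\times\{t_0\}$. The implication (1)$\Rightarrow$(2) also holds for $d=1$, where $\mathcal C=0$. So the assumption $d\ge2$ in Theorem 3.1 is necessary.

**Corollary 3.4.** *For finite $\kappa$, the supremum of $W_2(q,p^*)$ over the limits in Theorem 3.3 equals $\sqrt\kappa$.*

*Proof overview.* A change of variables removes the linear part of the score and leaves a bounded solution $u(y,\theta)$ of (2). The denoiser becomes $y+\theta u$. The shear
$$v(y,\theta)=c\,k^2e^{-k^2\theta/2}\cos(ky_1)\,e_2$$
also solves (2). It changes the denoiser by $\theta|v|\le|c|$, and by almost nothing unless $\theta$ is of order $k^{-2}$. As $k\to\infty$, it displaces a sample by $cDe_2$, where $D$ is a centered random variable of variance one.

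There are three obstacles to using such shears.

First, (2) is nonlinear, and the interaction between $v$ and a general $u$ has size $k^3$. We remove it by *clearing*. We multiply the initial value of $u$ by an oscillating function that has mean one and vanishes on most of space. This barely changes the sampler, and it leaves empty slabs in which a shear can be placed.

Second, a shear is constant along its direction of motion, whereas a general martingale needs kicks that depend on position. We supply this dependence by *marking*. A localized gradient oscillation moves the selected samples into slabs of very small volume. A shear confined to these slabs misses almost every other sample.

Third, each step is only approximate. We keep the current output strictly below $q$ in convex order and show that this condition is open. Later steps can then absorb earlier errors, and the limit has output exactly $q$. The changes to the denoiser do not accumulate within a stage, because they occur at separated times.

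For the converse, compactness and backward uniqueness give $h_n\to h^*$ at every positive time. What remains of the run is a martingale, which can only increase the law in convex order. An Itô computation identifies the added variance with the curl energy. Full proofs are in Appendices A and B.

## 4 Related Work

The closest work is Daras et al. (2023). Daras, Dimakis and Daskalakis (2024) use its uniqueness theorem to train from noisy data. Kruse, Baldassari and Dokmanić (2026) give conditions under which consistency determines the continuation for several noise models. These uniqueness statements assume exact agreement with the optimal predictor, and our results do not contradict them. Lai et al. (2023) regularize with the score Fokker–Planck equation, and Sarkar (2026) studies its Burgers structure.

Chao et al. (2023) penalize the antisymmetric part of the score Jacobian. Horvat and Pfister (2024) and Khelifa, Turner and Venkataramanan (2026) show that certain non-conservative errors leave the generated law unchanged. Montanari and Vu (2025) and Zhou (2026) give examples, in other settings, of drifts with small excess loss that sample badly. Our examples additionally obey exact consistency and a uniform error bound, and they have a prescribed output.

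Several ideas in the proof come from elsewhere:

- Iterating oscillatory corrections while preserving a strict inequality goes back to Nash (1954).
- Non-interacting straight flows appear in Daneri and Székelyhidi (2017), and rapidly decaying high-frequency data in Bourgain and Pavlović (2008).
- Random displacement by a shear is the dispersion mechanism of Taylor (1953).
- Building a law from two-point splittings is standard in Skorokhod embedding (Chacon and Walsh, 1976).
- Our backward uniqueness argument is the logarithmic convexity method of Agmon and Nirenberg (1967).

## 5 Conclusions and Future Work

For Gaussian-smoothed bounded targets in dimension at least two, exact consistency and uniformly small denoising error do not identify the generated distribution. Along regular sequences they identify it exactly up to convex order. Vanishing curl energy closes the remaining gap.

The construction has limits. It concerns the continuous-time stochastic sampler and acts at noise levels that tend to zero with $\varepsilon$. At a fixed positive stopping time, the sampler converges to the correct law. The score error $(h-h^*)/t$ is large near $t=0$, so likelihood-weighted losses detect it. We make no claim that gradient descent finds these models. We also do not know which $q\ge_{cx}p^*$ can be attained exactly without the slack $\eta$, or whether the converse holds without regularity.

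## A Proof of Theorem 3.1

Section A.1 collects standard tools. Section A.2 proves the theorem from three lemmas, which are proved in Sections A.3–A.5.

### A.1 Preliminaries

**Standard facts.**

- **(F1)** A smooth initial value that is bounded together with all its derivatives yields a unique solution of (2) that is bounded together with all its space-time derivatives on finite time intervals (Unterberger, 2015, Theorem 1.1 and Corollary 1.2).
- **(F2)** Classical solutions of (2) are smooth. If $|s|\le M$ on $B(x,1/M)\times[t-M^{-2},t]$, then $|\partial_t^i\nabla^js(x,t)|\le C_{ij}M^{1+2i+j}$, by scaling and interior estimates (Ladyzhenskaya et al., 1968). At interior times, solutions are real analytic in $x$ (Friedman, 1958).
- **(F3)** Two unit-noise diffusions with the same initial law and bounded drifts $b,b'$ have path laws within $C(\int\|b-b'\|^2)^{1/2}$ in total variation. This follows from Girsanov's theorem and Pinsker's inequality.
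- **(F4)** For a bounded drift on a finite time interval, the transition density over elapsed time $r$ lies between $C^{-1}r^{-d/2}e^{-C|x-y|^2/r}$ and $Cr^{-d/2}e^{-|x-y|^2/(Cr)}$ (Aronson, 1968).

**Removing the linear part.** We use the classical Appell transformation. Put
$$\alpha=\frac{\tau}{\tau+t},\qquad y=\alpha x,\qquad\theta=\alpha t\in[0,T],\qquad T=\frac{\tau}{1+\tau}.$$
Associate to a field $u(y,\theta)$ the denoiser
$$h(x,t)=H(y,\theta):=y+\theta u(y,\theta). \tag{3}$$
Its score is $s=-x/(\tau+t)+\alpha u$. Since $d\theta/dt=\alpha^2$ and $d\alpha/dt=-\alpha/(\tau+t)$, direct differentiation gives
$$\partial_ts-J_ss-\tfrac12\Delta s=\alpha^3\big(\partial_\theta u-J_uu-\tfrac12\Delta u\big).$$
The process $y_\theta=\alpha x_t$ solves $dy_\theta=-u\,d\theta+d\bar B_\theta$, and $y_0=x_0$. We write $\operatorname{out}(u)$ for $\operatorname{out}(h)$.

Let $\mathcal B$ be the set of solutions of (2) on $\mathbb R^d\times[0,T]$ that are bounded together with all derivatives. For $u\in\mathcal B$, Itô's formula shows that $H(y_\theta,\theta)$ is a martingale ending at $y_0$.

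The field $u^*$ corresponding to $h^*$ belongs to $\mathcal B$. Indeed, $\tau u^*(y,\theta)$ is the mean of the boundedly supported measure $\pi(dz)$ tilted by $\exp\big(z\cdot y/\tau-(\tau-\theta)|z|^2/(2\tau^2)\big)$.

**Bounded convergence.** Let $\mathcal Q_K$ be the set of laws of $G+Z$, where $G\sim N(0,\tau I)$ and $|Z|\le K$, with arbitrary dependence. Let $\mathcal Q=\bigcup_K\mathcal Q_K$. The Gaussian part of $y_T$ and the sampler's Brownian motion have total variance $\tau^2/(1+\tau)+T=\tau$. Hence, for $u\in\mathcal B$,
$$\operatorname{out}(u)\in\mathcal Q_K\quad\text{with}\quad K=R+\int_0^T\|u\|\,d\theta. \tag{4}$$

A sequence *converges boundedly* if it converges weakly within a single $\mathcal Q_K$. This implies convergence in $W_1$. A subset of $\mathcal Q$ is *closed* if it contains the limits of its boundedly convergent sequences. The *closure* of a set is its smallest closed superset.

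**Moves.** Let $\Phi$ be stationary Brownian motion on $\mathbb R/2\pi\mathbb Z$, and put
$$D=\int_0^\infty e^{-r/2}\cos\Phi_r\,dr.$$
Then $|D|\le2$, $\mathbb ED=0$, and $\mathbb ED^2=\frac12\iint e^{-\max(r,r')}dr\,dr'=1$.

For $a\in\mathbb R^d$ and measurable $f:\mathbb R^d\to[0,1]$, a *move of size $|a|$* is the map
$$\mathsf T_{f,a}\mu=(1-f)\mu+(f\mu)*\operatorname{Law}(Da).$$
It sends $\mathcal Q_K$ into $\mathcal Q_{K+2|a|}$. For continuous $f$ it preserves bounded convergence.

### A.2 Main proof

The first lemma implements one move by exact solutions of (2).

**Lemma A.1.** *Let $d\ge2$, $u\in\mathcal B$, $a\ne0$, and let $f:\mathbb R^d\to[0,1]$ be continuous. There are $u_n\in\mathcal B$ such that:*

1. *$\sup_{\theta\ge\delta}\|u_n-u\|_{C^1}\to0$ for every $\delta>0$;*
2. *$\limsup_n\sup_\theta\theta\|u_n-u\|\le|a|$;*
3. *$\operatorname{out}(u_n)$ has the same mean as $\operatorname{out}(u)$ and converges boundedly to $\mathsf T_{f,a}\operatorname{out}(u)$.*

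The second says that small moves generate all bounded martingale increments.

**Lemma A.2.** *Let $\mathcal R\subseteq\mathcal Q$ be closed and invariant under all moves of size at most some $a_0>0$. If $\operatorname{Law}(X)\in\mathcal R$, $\xi$ is bounded, and $\mathbb E[\xi\mid X]=0$, then $\operatorname{Law}(X+\xi)\in\mathcal R$.*

Fix $q$ as in Theorem 3.1, with mean $m$. Write $\mu\prec q$ if $\mu$ has mean $m$ and $\int\varphi\,d\mu<\int\varphi\,dq$ for every non-affine convex $\varphi\in L^1(q)$. This implies $\mu\le_{cx}q$. The strict Jensen inequality for Gaussian convolution gives $p^*\prec q$.

**Lemma A.3.** *If the laws $\mu_n$ have mean $m$ and converge boundedly to $\mu\prec q$, then $\mu_n\prec q$ for all large $n$.*

These three lemmas give one stage of the construction.

**Lemma A.4.** *Let $u\in\mathcal B$ with $\operatorname{out}(u)\prec q$, and let $\varepsilon\in(0,T)$. There is $u'\in\mathcal B$ with $\operatorname{out}(u')\prec q$, $W_1(\operatorname{out}(u'),q)<\varepsilon$, and*
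$$\sup_\theta\theta\|u'-u\|<\varepsilon,\qquad\sup_{\theta\ge\varepsilon}\|u'-u\|_{C^1}<\varepsilon. \tag{5}$$

*Proof.* Let $\mathcal G$ consist of all $u'\in\mathcal B$ that satisfy (5) and have output mean $m$. Let $\mathcal R$ be the closure of $\operatorname{out}(\mathcal G)$.

*Invariance under moves of size at most $\varepsilon/2$.* Take $u'\in\mathcal G$, a continuous $f$, and $0<|a|\le\varepsilon/2$. Apply Lemma A.1 to $u'$ to obtain $u_n$. Since $u'-u$ is bounded, there is $\delta<\varepsilon$ with $\theta\|u'-u\|<\varepsilon/4$ for $\theta\le\delta$. Using part 2 of that lemma for $\theta\le\delta$ and part 1 for $\theta\ge\delta$, we get $u_n\in\mathcal G$ for large $n$.

Thus the closed set $\mathsf T_{f,a}^{-1}(\mathcal R)$ contains $\operatorname{out}(\mathcal G)$, and so it contains $\mathcal R$. For measurable $f$ and $\mu\in\mathcal R$, approximate $f$ in $L^1(\mu)$ by continuous functions.

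*A point of $\mathcal R$ near $q$.* By Strassen's theorem, take $X\sim\operatorname{out}(u)$ and $Y\sim q$ with $\mathbb E[Y\mid X]=X$. Let $i(Y)$ be the cell containing $Y$ in a finite partition of $\mathbb R^d$. By martingale convergence, we can choose the partition so that $Y'=\mathbb E[Y\mid X,i(Y)]$ satisfies $\mathbb E|Y'-Y|<\varepsilon/2$.

Write $Y'-X=g_{i(Y)}(X)$ for finitely many measurable functions $g_i$. Let $E$ be the event that $\max_i|g_i(X)|\le L$ and that an independent coin, with heads probability $1-1/L$, shows heads. The increment $\xi=1_E(Y'-X)$ is bounded and satisfies $\mathbb E[\xi\mid X]=0$. By Lemma A.2, $\mu'=\operatorname{Law}(X+\xi)$ lies in $\mathcal R$.

For large $L$ we have $W_1(\mu',q)<\varepsilon$. Given heads, $X+\xi$ is a conditional expectation of $Y$, so its law is dominated by $q$. Given tails, its law is $\operatorname{out}(u)\prec q$. Hence $\mu'\prec q$.

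*Conclusion.* By Lemma A.3, the laws in $\mathcal Q$ with mean $m$ that fail either $\mu\prec q$ or $W_1(\mu,q)<\varepsilon$ form a closed set. This set omits $\mu'\in\mathcal R$, so it cannot contain $\operatorname{out}(\mathcal G)$. ∎

**The iteration.** Start with $u_0=u^*$ and $\varepsilon_0=T\varepsilon$. Run all samplers with the same initial point and the same noise. Let $M^j_\theta$ be the martingale $H(y_\theta,\theta)$ belonging to $u_j$.

Given $u_j$, choose $0<\theta_j<\min(T,2^{-j})$ with $\mathbb E|M^j_{\theta_j}-M^j_0|\le2^{-j}$. Since $u_j$ is Lipschitz, Gronwall's inequality gives $\delta_j>0$ with the following property: changing $u_j$ by at most $\delta_j$ on $\theta\ge\theta_j$ changes $M^j_{\theta_j}$ by at most $2^{-j}$. Obtain $u_{j+1}$ from Lemma A.4 with parameter
$$\varepsilon_{j+1}=\tfrac12\min(\varepsilon_j,\theta_j,\delta_j).$$

By (5), the $u_j$ converge to a field $u$ in the spatial $C^1$ norm, uniformly on $\theta\ge\delta$ for each $\delta>0$. By (F2), $u$ is a smooth solution of (2) for $\theta>0$. Also, $\theta u_j$ converges uniformly on $\mathbb R^d\times[0,T]$, so $\theta\|u\|\to0$ as $\theta\to0$.

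Define $h$ by (3). We have $\sum_{j\ge1}\varepsilon_j\le T\varepsilon$, and $t\ge\varepsilon$ implies $\theta\ge T\varepsilon$. Hence $h$ satisfies (1) and has all the continuity and approximation properties in Theorem 3.1.

**The output.** The process $M_\theta=H(y_\theta,\theta)$ belonging to $u$ is a martingale for $\theta>0$. For fixed $\theta>0$ we have $M^j_\theta\to M_\theta$ in $L^1$, and
$$\operatorname{Law}(M_\theta^j)\le_{cx}\operatorname{out}(u_j)\le_{cx}q.$$
So every $\operatorname{Law}(M_\theta)$ is dominated by $q$, and $M$ is uniformly integrable. It converges almost surely and in $L^1$ as $\theta\to0$. Since $\theta\|u\|\to0$, the sampler $y_\theta$ has the same limit.

By construction $\|u-u_j\|\le\delta_j$ for $\theta\ge\theta_j$. For $j\ge1$ this gives
$$W_1(\operatorname{Law}(M_{\theta_j}),q)\le2^{1-j}+\varepsilon_j.$$
Therefore $\operatorname{out}(h)=q$.

**Consistency from every starting point.** Fix $(y,\theta)$ with $\theta>0$. The drift is bounded on $[\theta/2,T]$, and the density of $y_T$ has a Gaussian lower bound. By (F4), the standard sampler has density at least $ce^{-C|z|^2}$ at every time in $[\theta/2,T]$.

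Take $\theta'<\theta$ close enough to $\theta$. By the upper bound in (F4), the law at time $\theta'$ of the sampler started at $(y,\theta)$ is at most a constant multiple of the standard law. By the Markov property, the same holds for the law of the remaining path. So $M$ converges and is uniformly integrable from this start as well, and $\mathbb Ey_0=H(y,\theta)$. This is Property 1, and Theorem 3.1 follows. ∎

### A.3 Proof of Lemma A.1

Choose orthonormal coordinates with $a=|a|e_2$. Constants below may depend on everything except the frequency $k\ge1$ and the point $(y,\theta)$.

**Oscillating heat flows.** Let $g$ be smooth and bounded with all derivatives. Let $\psi$ be smooth and periodic with mean zero. Let $F_k$ solve $\partial_\theta F_k=\frac12\Delta F_k$ with initial value $g(y)\psi(ky_1)$. Writing $\varrho(y)=\operatorname{dist}(y,\operatorname{supp}g)$, we claim that for all $j$ and $N$,
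$$|\nabla^jF_k(y,\theta)|\le C_{j,N}\,k^j(1+k^2\theta)^{-N}e^{-\varrho(y)^2/(8\theta)}. \tag{6}$$

The $i$-th derivatives of the heat kernel have absolute integral at most $C\theta^{-i/2}e^{-\varrho^2/(8\theta)}$ outside a ball of radius $\varrho$. If $k^2\theta\le1$, we get (6) by differentiating the initial value. Otherwise, put the derivatives on the kernel and integrate by parts $2N$ times in $y_1$, using periodic mean-zero antiderivatives of $\psi$. This gives the bound $Ck^{-2N}\theta^{-N-j/2}e^{-\varrho^2/(8\theta)}$, which implies (6).

**Three perturbations.** Given $u\in\mathcal B$, define $v_k$ in one of the following ways.

- **Clearing:** $v_k=F_k$, with $g=u(\cdot,0)$.
- **Marking:** $v_k=\nabla\log(1+F_k)$, with $g=\chi$, $0\le\chi\le1$, and $\psi>-1$.
- **Shearing:** $v_k=k^2F_ke_2$, with $g=A(y_1)$ and $\psi=\cos$.

For marking and shearing we require that $u(\cdot,0)$ vanish on a neighborhood of $\operatorname{supp}g$. In these two cases $v_k$ itself solves (2). For marking this is the Cole–Hopf transformation, and $1+F_k\ge1+\min\psi>0$. For shearing it holds because $J_{v_k}v_k=0$.

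By (F1), there is $u_k\in\mathcal B$ with initial value $u(\cdot,0)+v_k(\cdot,0)$.

**Lemma A.5.** *In all three cases, $\sup_{y,\theta}|u_k-u-v_k|=O(1/k)$.*

*Proof.* Write $v=v_k$ and $w=u_k-u-v$. Then $w(\cdot,0)=0$ and
$$\partial_\theta w-\tfrac12\Delta w-J_wu_k=(J_u+J_v)w+E,$$
where
$$E=J_uv+J_vu+\big(J_vv+\tfrac12\Delta v-\partial_\theta v\big).$$
By the maximum principle, each component of $w$ is bounded by the time integral of the supremum of the corresponding component of the right side.

For clearing, (6) gives $\|E\|+\|J_v\|\le Ck(1+k^2\theta)^{-2}$. This has integral $O(1/k)$, and Gronwall's inequality concludes.

In the other two cases the bracket in $E$ vanishes. By (2), all space-time derivatives of $u$ vanish on $\operatorname{supp}g\times\{0\}$. Taylor's theorem gives $|u|+|J_u|\le C(\theta+\varrho)^4$. Combining this with (6),
$$|E|\le Ck^3\theta^2(1+k^2\theta)^{-2}\le C/k.$$
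For marking, $\int\|J_v\|\,d\theta\le C$, and Gronwall's inequality again concludes.

For shearing we use the structure $J_vw=(\partial_1v_2)\,w_1e_2$. Put $\omega(\theta)=1/k+\sup_{\theta'\le\theta}\|w(\cdot,\theta')\|$. The first component of $J_vw$ is zero, so $\|w_1(\cdot,\theta)\|\le C\theta\,\omega(\theta)$. Hence
$$\omega(\theta)\le\frac1k+C\int_0^\theta\Big(1+\frac{k^3r}{(1+k^2r)^3}\Big)\omega(r)\,dr.$$
The coefficient has bounded integral, so $\omega(T)=O(1/k)$. ∎

**Lemma A.6.** *Let $\mu=\operatorname{out}(u)$. As $k\to\infty$:*

- *for clearing, $\operatorname{out}(u_k)-\mu\to0$ in total variation;*
- *for marking, $\operatorname{out}(u_k)-(1+\chi(y)\psi(ky_1))\mu\to0$ in total variation;*
- *for shearing, $\operatorname{out}(u_k)\to\operatorname{Law}(Y+A(Y_1)De_2)$ weakly, where $Y\sim\mu$ is independent of $D$.*

*In the first two cases, $\sup_\theta\theta\|u_k-u\|$ and $\int\|u_k-u\|\,d\theta$ tend to zero. In the third, their upper limits are at most $\|A\|$ and $2\|A\|$ respectively. In all cases $u_k\to u$ uniformly on $\theta\ge\delta$, for each $\delta>0$.*

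*Proof.* The last assertion, and the size bounds for clearing and marking, follow from (6) and Lemma A.5. For clearing we also get $\int\|u_k-u\|^2d\theta\to0$, so (F3) applies.

For the other two cases, let $b_k=u$ for $\theta\ge1/k$ and $b_k=v_k$ for $\theta<1/k$. By (6) and Lemma A.5, $\int\|u_k-b_k\|^2d\theta\to0$. By (F3) we may therefore run the sampler with drift $b_k$. Let $\lambda_k$ be its law at time $1/k$. Applying (F3) to the drift $u1_{\theta\ge1/k}$ shows that $\lambda_k*N(0,I/k)\to\mu$ in total variation.

*Marking.* On $[0,1/k]$ the sampler is a Doob transform of Brownian motion. Its transition density from $y$ to $z$ is the $N(y,I/k)$ density multiplied by
$$\frac{1+F_k(z,0)}{1+F_k(y,1/k)}.$$
The numerator is bounded and equals $1+\chi(z)\psi(kz_1)$. The denominator tends to one uniformly by (6). This proves the claim.

*Shearing.* Put $V=k^2A(y_1)e^{-k^2\theta/2}\cos(ky_1)$. Then $|(\partial_\theta-\frac12\Delta)V|\le Ck^3e^{-k^2\theta/2}$. Duhamel's formula and (6) give
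$$\|k^2F_k-V\|\le Ck^2\min\big\{k^{-1},(1+k^2\theta)^{-2}\big\}.$$
Both the integral of this bound and the supremum of $\theta$ times it tend to zero. Since $\theta\|V\|\le\|A\|$ and $\int\|V\|\,d\theta\le2\|A\|$, the size bounds follow.

On $[0,1/k]$ the first coordinate of the sampler is a Brownian motion. Let $\Phi^k_r$ be $k$ times that coordinate at time $r/k^2$, taken modulo $2\pi$. With $Y^k=y_{1/k}$, we have in probability
$$y_0=Y^k+e_2A(Y_1^k)\int_0^ke^{-r/2}\cos\Phi^k_r\,dr+o(1).$$
Given $Y^k$, the process $\Phi^k$ is Brownian motion on the circle, run from $r=k$ down to $r=0$. On each fixed interval $[0,L]$ it converges in total variation to the stationary process, uniformly in its starting point. The range $r>L$ contributes at most $2e^{-L/2}$ to the integral. So $Y^k$ and the integral converge jointly in law to an independent pair $(Y,D)$. ∎

**Assembling a move.** Fix a small $\zeta>0$ and let $\mu=\operatorname{out}(u)$. Write $\approx$ for a difference of $O(\zeta)$ in the bounded-Lipschitz norm, with an absolute constant. A *slab set* is an open set of the form $O\times\mathbb R^{d-1}$.

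Every output law of a field in $\mathcal B$ has a density, by Girsanov's theorem. So, integrated against a fixed output law, a bounded periodic function of $ky_1$ can be replaced by its mean as $k\to\infty$.

We apply four perturbations in turn, choosing each frequency after the previous solution is fixed. Call the successive outputs $\mu_1,\dots,\mu_4$.

1. *Clear.* Take a 1-periodic $\psi$ with mean zero that equals $-1$ on $(0,1-\zeta)$. The new initial value is $(1+\psi(ky_1))u(y,0)$. For large $k$, it vanishes on a slab set $S_1$ with $\mu_1(S_1)\ge1-2\zeta$, and $\mu_1$ is within $\zeta$ of $\mu$ in total variation.

2. *Mark.* Choose $\chi\in C_c^\infty(S_1)$ with $0\le\chi\le1$ and $\int|\chi-f|\,d\mu_1\le3\zeta$. Choose a 1-periodic $\psi>-1$ with mean zero and $\int_\zeta^1(1+\psi)\le\zeta$. Then $c=\int_0^\zeta\psi$ lies in $[1-2\zeta,1]$. Let $S_2=\{ky_1\in(0,\zeta)+\mathbb Z\}$. By Lemma A.6, as $k\to\infty$ we have weakly $\mu_2\to\mu_1$ and $1_{S_2}\mu_2\to(\zeta+c\chi)\mu_1$. Fix $k$ so large that
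$$1_{S_2}\mu_2\approx f\mu,\qquad1_{S_2^c}\mu_2\approx(1-f)\mu.$$

3. *Clear again.* We obtain $\mu_3$ within $\zeta$ of $\mu_2$ in total variation. The new initial value vanishes on a slab set $S_3$ with $\mu_3(S_3)\ge1-2\zeta$.

4. *Shear.* Choose $A\in C_c^\infty(\mathbb R)$ with $0\le A\le|a|$, such that $A(y_1)$ is supported in $S_2\cap S_3$ and equals $|a|1_{S_2}$ outside a set of $\mu_3$-measure at most $3\zeta$. For large $k$,
$$\mu_4\approx1_{S_2^c}\mu_3+(1_{S_2}\mu_3)*\operatorname{Law}(Da)\approx\mathsf T_{f,a}\mu.$$

By Lemma A.6, the frequencies can also be chosen so that the final solution $u'$ satisfies
$$\sup_\theta\theta\|u'-u\|\le|a|+\zeta,\qquad\int_0^T\|u'-u\|\,d\theta\le2|a|+\zeta,\qquad\sup_{\theta\ge\zeta}\|u'-u\|\le\zeta.$$
Let $\zeta\to0$ to obtain a sequence $u_n$. By (4), its outputs converge boundedly to $\mathsf T_{f,a}\mu$.

It remains to correct the mean. For $b\in\mathbb R^d$, the field
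$$u_n\big(y-(T-\theta)b,\theta\big)+b$$
lies in $\mathcal B$. Its sampler is that of $u_n$ shifted by $(T-\theta)b$, so its output is translated by $Tb$. Moves preserve means, so the required corrections $b_n$ tend to zero. Since $u$ is Lipschitz, they increase $\|u_n-u\|$ by only $O(|b_n|)$.

Finally, (F2) bounds the second derivatives uniformly on $\theta\ge\delta$. Interpolation upgrades uniform convergence there to $C^1$ convergence. ∎

### A.4 Proof of Lemma A.2

Let $\mathcal N$ be the set of centered, compactly supported laws $\nu$ with the following property: whenever $\mu'+\mu''\in\mathcal R$ for nonnegative measures $\mu',\mu''$, also $\mu'+\mu''*\nu\in\mathcal R$. We record three facts about $\mathcal N$.

- It contains $\operatorname{Law}(Da)$ for $|a|\le a_0$, by invariance under moves.
- It is closed under weak limits with supports in a common ball, because $\mathcal R$ is closed.
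- It is closed under *grafting*: if $\nu'+\nu''\in\mathcal N$ and $\lambda\in\mathcal N$, then $\nu'+\nu''*\lambda\in\mathcal N$. To see this, apply the defining property of $\lambda$ to the part $\mu''*\nu''$ of $\mu'+\mu''*(\nu'+\nu'')$.

We show that $\mathcal N$ contains every centered, compactly supported law.

First consider a centered law on two points $y,z$, and let $e$ be the unit vector along $z-y$. With independent copies $D_n$ of $D$, set $Z_0=0$ and
$$Z_{n+1}=Z_n+\ell(Z_n)D_ne,\qquad \ell(x)=\min\big\{a_0,\tfrac12\operatorname{dist}(x,\{y,z\})\big\}.$$
Approximating $\ell$ uniformly by finitely valued functions and grafting shows inductively that $\operatorname{Law}(Z_n)\in\mathcal N$. Since $|D|\le2$, the martingale $Z_n$ stays in the segment $[y,z]$. It converges, and $\sum_n\mathbb E\,\ell(Z_n)^2<\infty$. So its limit is centered and lies in $\{y,z\}$, and the two-point law belongs to $\mathcal N$.

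Next consider a centered law with finitely many atoms. Merge two atoms into their barycenter. The original law is recovered from the merged one by grafting a centered two-point law, so it belongs to $\mathcal N$ by induction. Weak limits give all centered, compactly supported laws.

Now take $X$ and $\xi$ as in the lemma, and let $\mu=\operatorname{Law}(X)$. For a finite partition $\{C_i\}$ into cells of positive $\mu$-measure, each $\nu_i=\operatorname{Law}(\xi\mid X\in C_i)$ lies in $\mathcal N$. Thus $\sum_i(1_{C_i}\mu)*\nu_i\in\mathcal R$.

This measure is the law of $X'+\xi$, where $X'$ is an independent redraw of $X$ within its cell. Along suitably refining partitions, $X'-X\to0$ in probability. All these laws lie in one $\mathcal Q_K$, so their limit $\operatorname{Law}(X+\xi)$ belongs to $\mathcal R$. ∎

### A.5 Proof of Lemma A.3

Suppose the conclusion fails along a subsequence. Then there are non-affine convex $\varphi_n\in L^1(q)$ with $\int\varphi_n\,d\mu_n\ge\int\varphi_n\,dq$. Both laws have mean $m$, so we may subtract a supporting affine function and assume $\varphi_n\ge0=\varphi_n(m)$.

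The law $\nu=\pi*N(0,(\tau+\eta)I)$ is dominated by $q$ and has a positive density. Hence $\int\varphi_n\,dq>0$, and we may normalize so that
$$\int\varphi_n\,d\nu\le\int\varphi_n\,dq=1\le\int\varphi_n\,d\mu_n.$$

By convexity, $\varphi_n(x)$ is at most the average of $\varphi_n$ over $B(x,1)$. The density of $\nu$ at $x$ is at least $c\exp(-(|x|+R)^2/(2\tau+2\eta))$. Therefore
$$0\le\varphi_n(x)\le C\exp\big(|x|^2/(2\tau+\eta)\big).$$
This envelope is uniformly integrable over each $\mathcal Q_K$.

A subsequence of the locally bounded convex functions $\varphi_n$ converges locally uniformly to a convex $\varphi\ge0$ with $\varphi(m)=0$. Uniform integrability and Fatou's lemma give
$$\int\varphi\,d\mu\ge1\ge\int\varphi\,dq.$$
Since $\mu\prec q$, the function $\varphi$ must be affine, and hence zero. This contradicts $\int\varphi\,d\mu\ge1$. ∎

## B Other proofs

### B.1 Convergence at positive times

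**Lemma B.1.** *Let $h_n$ be a regular sequence of consistent denoisers that converges to $h^*$ pointwise on $U\times\{t_0\}$. Then $h_n\to h^*$ and $J_{h_n}\to J_{h^*}$ locally uniformly on $\mathbb R^d\times(0,1]$.*

*Proof.* By (F2), every subsequence of the scores has a further subsequence that converges locally, with all derivatives, to a solution $s$ of (2). It suffices to show that $s$ equals the true score $s^*$. By analyticity, $s(\cdot,t_0)=s^*(\cdot,t_0)$ on all of $\mathbb R^d$.

Fix $\delta\in(0,t_0)$ and work on $[\delta,1]$. Both fields have bounded Jacobians and linear growth. By (F2), their higher derivatives grow at most polynomially. The difference $w=s-s^*$ solves
$$\partial_tw=\tfrac12\Delta w+(s\cdot\nabla)w+J_{s^*}w.$$
Put $z=(1+|x|^2)^{-\beta}w$, with $\beta$ large enough to justify the integrations by parts below. With $\mathsf A=-\frac12\Delta$ and $\mathsf B=s\cdot\nabla$,
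$$\partial_tz=-\mathsf Az+\mathsf Bz+F,\qquad|F|\le C(|z|+|\nabla z|).$$
Since $J_s$ is bounded, integration by parts gives
$$|\langle\mathsf Bz,z\rangle|\le C\|z\|_2^2,\qquad|\langle\mathsf Bz,\mathsf Az\rangle|\le C\|\nabla z\|_2^2.$$

Let $I=\|z\|_2^2$. Then $I'\le CI$, so $I=0$ for $t\ge t_0$.

Where $I>0$, put $N=\langle\mathsf Az,z\rangle/I$. Then $|(\log I)'|\le C(1+N)$, and
$$N'=\frac2I\Big(-\|(\mathsf A-N)z\|_2^2+\langle(\mathsf A-N)z,\mathsf Bz+F\rangle\Big)\le CN+\frac{\|F\|_2^2}{2I}\le C(1+N).$$
Suppose $I(t_1)>0$ for some $t_1<t_0$. Then $N$, and hence $\log I$, stays bounded up to the first later zero of $I$. This is impossible, so $I\equiv0$. ∎

### B.2 Curl energy is added variance

**Lemma B.2.** *Every consistent denoiser satisfies, with both sides possibly infinite,*
$$M_2(\operatorname{out}(h))=\mathbb E\big[|h(x_1,1)|^2+\operatorname{div}h(x_1,1)\big]+\mathcal C(h).$$

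*Proof.* Write $J=J_h(x_t,t)$, and put
$$f(\delta)=\mathbb E\int_\delta^1|J|^2dt,\qquad c(\delta)=\tfrac12\,\mathbb E\int_\delta^1|J-J^\top|^2dt.$$
The martingale $h(x_t,t)$ converges to $x_0$. Itô's isometry, together with Jensen's inequality and Fatou's lemma, gives
$$M_2(\operatorname{out}(h))=\mathbb E|h(x_1,1)|^2+f(0+).$$

By (2), $\partial_th=J_hs+\frac12\Delta h$. Take the divergence and use $J_s=(J_h-I)/t$ to obtain
$$\big(\partial_t-s\cdot\nabla-\tfrac12\Delta\big)(t\operatorname{div}h)=\operatorname{tr}(J_h^2).$$
Also $\operatorname{tr}(J^2)=|J|^2-\frac12|J-J^\top|^2$. With $b=\mathbb E\operatorname{div}h(x_1,1)$, Itô's formula on $[\delta,1]$ gives
$$|f(\delta)-c(\delta)-b|=\delta\,|\mathbb E\operatorname{div}h(x_\delta,\delta)|\le\delta\sqrt{d\,|f'(\delta)|}. \tag{7}$$

If $f(0+)<\infty$, the right side tends to zero along a sequence. So $f(0+)=b+\mathcal C(h)$, as required.

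It remains to exclude the case $f(0+)=\infty$ and $\mathcal C(h)<\infty$. In that case $g=f-b-\mathcal C(h)$ exceeds $1$ near zero, and (7) gives $(1/g)'\ge1/(d\delta^2)$. This contradicts the boundedness of $1/g$ near zero. ∎

### B.3 Proof of Theorem 3.3

Consider any regular sequence of consistent denoisers that converges to $h^*$ on $U\times\{t_0\}$. Apply Lemma B.2 to $h_n$ and to $h^*$, which has zero curl energy. By Lemma B.1 and dominated convergence at $t=1$,
$$M_2(\operatorname{out}(h_n))=M_2(p^*)+\mathcal C(h_n)+o(1). \tag{8}$$

**(1)$\Rightarrow$(2).** The moment bound follows from (8) and lower semicontinuity of $M_2$.

For the convex order, run the samplers $x^n$ of $h_n$ and $x^*$ of $h^*$ with the same initial point and the same noise. Fix $\delta>0$. Regularity, Lemma B.1 and Gronwall's inequality give $h_n(x^n_\delta,\delta)\to h^*(x^*_\delta,\delta)$ in $L^1$. For Lipschitz convex $\varphi$, consistency and Jensen's inequality give
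$$\int\varphi\,dq=\lim_n\mathbb E\varphi(x_0^n)\ge\lim_n\mathbb E\varphi\big(h_n(x_\delta^n,\delta)\big)=\mathbb E\varphi\big(h^*(x^*_\delta,\delta)\big).$$
As $\delta\to0$, the right side tends to $\int\varphi\,dp^*$. This direction did not use $d\ge2$.

**(2)$\Rightarrow$(1).** For $n\ge2$, apply Theorem 3.1 to $q_n=q*N(0,I/n)$ with $\eta=\varepsilon=1/n$. The resulting denoisers converge uniformly to $h^*$. They form a regular sequence, because each satisfies (1) and $|J_{h_n}-J_{h^*}|\le1/n$ for $t\ge1/n$. Their outputs $q_n$ converge to $q$ in $W_1$, and $M_2(q_n)=M_2(q)+d/n$. By (8), $\limsup\mathcal C(h_n)\le\kappa$. ∎

### B.4 Proof of Corollary 3.4

A martingale coupling $(X,Y)$ of $p^*$ and $q$ has $\mathbb E|Y-X|^2=M_2(q)-M_2(p^*)\le\kappa$. This proves the upper bound.

For the lower bound, let $X\sim p^*$ and let $E$ be an independent event of probability $\zeta$. Put $Y=X\pm1_E\sqrt{\kappa/\zeta}\,e_1$, with an independent fair sign. The law of $Y$ satisfies condition (2) of Theorem 3.3. For any $X'\sim p^*$ coupled with $Y$,
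$$\|Y-X'\|_{L^2}\ge\sqrt\kappa-\|X1_E\|_{L^2}-\|X'1_E\|_{L^2}.$$
As $\zeta\to0$, the last two terms tend to zero uniformly over couplings, because $p^*$ has a finite second moment. ∎
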